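# Appliances Scheduling with Arbitrary Time Lags: Serial Dynamic Programming in $2^{O(n)}|B||C|$ Operations

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the scheduling of $n$ appliances with start times in a finite set $C$, arbitrary separable costs, minimum and maximum time lags, and one integer budget with $|B|$ levels. Nonserial dynamic programming (DP) solves this problem with an exponent of $|C|$ that grows with the feedback vertex set size or the treewidth of the interaction graph. It is shown that a serial DP solves it exactly in $2^{O(n)}|B||C|$ operations, for every graph. The constant in the exponent is large, but under the exponential time hypothesis no algorithm is both subexponential in $n$ and polynomial in $|B|$ and $|C|$. It is also shown that the schedules satisfying any system of lags form a union of $2^{O(n)}n!$ systems whose interaction graphs are lines, however fine the time grid is. On sufficiently fine grids $(n-2)!$ systems can be necessary, even if trees are allowed.**

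## I. Introduction

### A. Problem Statement

Let $V=\{1,\ldots,n\}$ index the appliances. The problem studied here is the appliances scheduling problem of Sou, Sandberg and Johansson [1, eq. (2)]:

$$\begin{aligned}\underset{t_1,\ldots,t_n\in C}{\text{minimize}}\quad&\sum_{i\in V} f_i(t_i)\\ \text{subject to}\quad&t_i-t_j\le u_{ij},\quad\forall\, i\ne j,\\ &\sum_{i\in V} g_i(t_i)\le b.\end{aligned}\tag{1}$$

The set $C\subset\mathbb R$ is finite and given in sorted order. The costs $f_i$ are arbitrary. After scaling, $b$ is an integer and each $g_i$ takes values in $B=\{0,1,\ldots,b\}$. The lags $u_{ij}\in\mathbb R\cup\{\infty\}$ may be negative, so they express both minimum and maximum separations.

The array $u$ is called a *lag system*, and

$$P(u)=\{t\in\mathbb R^V: t_i-t_j\le u_{ij},\ \forall\, i\ne j\}.$$

Its *interaction graph* joins $i$ and $j$ when $u_{ij}$ or $u_{ji}$ is finite. A system is *finite* if all its lags are finite. Replacing infinite lags by $\max C-\min C$ makes a system finite without changing $P(u)\cap C^V$.

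Computation effort counts comparisons, arithmetic operations, and roundings down to an integer or a power of two. For rational data, the algorithms below use only numbers of polynomial bit length.

### B. Motivations

Without lags, standard DP solves (1) in $O(n|B||C|)$ operations [2]. In [1], problem (1) is embedded in a resource allocation problem with arbitrary coupling costs, and trees are solved in $O(n|B|^2|C|^2)$ operations. A general graph is handled by enumerating the start times on a feedback vertex set, a set of nodes whose removal leaves a forest. A set of size $k$ gives up to $|C|^k$ forest instances. The elimination method of Bertelè and Brioschi [3] has instead the factor $|C|^{w+1}$, where $w$ is the treewidth.

A household has few appliances and many possible start times, so these powers of $|C|$ are the dominant cost. For arbitrary coupling costs, an exponent that grows with $n$ is unavoidable under the exponential time hypothesis (ETH), because such costs encode the search for an $n$-clique among $|C|$ nodes [4]. Lags are much more special, which raises the following question:

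*For the scheduling problem itself, must the number of tree instances grow when the time grid is refined, and must the graph affect the exponent of $|C|$ at all?*

Several earlier results are related. Without the budget, problem (1) on an integer horizon is a minimum cut problem [5]. On trees with a bounded number of states per node, effort linear in the budget is attainable [6]. Chan [7, Sec. 4.2] eliminates variables from monotone two-variable constraints by branching on the binding bounds, in constant dimension. This branching idea is used in Section II.

The closest general technique appears to be the twin-width DP of Bonnet et al. [8]. Given a contraction sequence of width $d$, it finds a heaviest independent set of size $n$ in time $2^{O_d(n\log n)}$ times the number of nodes. It can plausibly be adapted to (1), with a superexponential factor in $n$ and with convolutions of budget tables. Fixed-parameter tractability in $n$ alone should therefore be regarded as within reach of known methods. The bounds below appear to be new.

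### C. Contributions of the Paper

Both parts of the question have a negative answer.

1. Problem (1) can be solved deterministically in $2^{O(n)}|B||C|$ operations (Theorem 2). For fixed $n$, arbitrary lags thus cost only a constant factor over standard DP without lags. The bound improves on nonserial DP once $w\log|C|$ exceeds a constant multiple of $n$.
2. Under ETH, the single-exponential dependence on $n$ is optimal among algorithms polynomial in $|B|$ and $|C|$. Moreover, an algorithm polynomial in $|B|$ cannot improve the order of both exponents, in $2^{O(n)}$ and in $|C|^{O(k)}$, at once (Theorem 3).
3. The worst-case number of tree instances needed to cover the schedules of a lag system is $n!$, up to a factor $2^{O(n)}$. The upper bound is independent of $C$ and of the lags, and it is attained by lines (Theorems 4 and 5).

Section II constructs $2^{O(n)}$ reference schedules such that every schedule, measured from a suitable reference, uses only a small fraction of each available slack. Section III exploits this margin to round deadlines coarsely while keeping the solution exact. Section IV treats covers.

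## II. Reference Schedules for Arbitrary Interaction Graph

Throughout this section the lag system is finite. Its slacks are

$$\sigma_{ij}(t)=u_{ij}-t_i+t_j.$$

The construction eliminates a third of the variables at a time, by branching on their binding bounds. The first lemma limits the number of branches. It is a form of a known fact on degree vectors in subdivisions of products of simplices [9], [10].

*Lemma 1:* Let $I,J$ be finite nonempty sets, and let $a_{ij}\in\mathbb R\cup\{\infty\}$ have a finite entry in every row $i\in I$. In $2^{O(|I|+|J|)}$ operations one can list at most $2^{|I|+|J|}$ maps $p:I\to J$, with all $a_{ip(i)}$ finite, such that for every $x\in\mathbb R^J$ some listed map satisfies

$$x_{p(i)}+a_{ip(i)}=\min_{j\in J}\,(x_j+a_{ij}),\quad\forall\, i\in I.\tag{2}$$

*Proof:* There are $\binom{|I|+|J|-1}{|I|}$ possible vectors $(|p^{-1}(j)|)_{j\in J}$. For each of them, solve an assignment problem to find a map with that vector minimizing $\sum_i a_{ip(i)}$. List the map if the minimum is finite.

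Given $x$, let $p'$ satisfy (2), and let $p$ be the listed map with the same vector. Then $\sum_i x_{p(i)}=\sum_i x_{p'(i)}$ and $\sum_i a_{ip(i)}\le\sum_i a_{ip'(i)}$. The left sides of (2) therefore sum to at most the sum of the right sides. Each left side is at least its right side, so all are equal. ■

The following procedure is applied to a finite system $u$ on a set $V$ of $m\ge2$ nodes.

**step 1 (upper bounds):**

- Apply Lemma 1 with both index sets equal to $V$, with $a_{ij}=u_{ij}$ and $a_{ii}=\infty$. Branch over the at most $4^m$ listed maps $p$.
- Choose $I\subset V$ with $|I|\ge m/3$ and $p(I)\cap I=\emptyset$. To do so, consider the graph with edges $\{i,p(i)\}$. None of its subgraphs has more edges than nodes, so each has a node of degree at most two. Color the graph greedily with three colors and take a largest class.
- Put $W=V\setminus I$, which is nonempty. For $x\in\mathbb R^W$ define
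$$U_i(x)=\begin{cases}x_{p(i)}+u_{ip(i)},& i\in I,\\ x_i,& i\in W.\end{cases}$$

**step 2 (lower bounds):**

- For $i\in I$, the *candidates* are the functions $U_j(x)-u_{ji}$ with $j\in V\setminus\{i\}$. Each is a coordinate of $x$ plus a constant. For each coordinate, keep the candidate with the largest constant.
- Lemma 1, applied to the negated candidates, lists at most $2^m$ ways to select one candidate $L_i$ for each $i\in I$. For every $x$, one of these selections satisfies
$$L_i(x)=\max_{j\ne i}\,\big(U_j(x)-u_{ji}\big),\quad\forall\, i\in I.\tag{3}$$
Branch over the selections, and put $L_i(x)=x_i$ for $i\in W$.

**step 3 (residual system):**

- Impose on $x$ the conditions
$$\begin{aligned}U_i(x)-L_j(x)&\le u_{ij},&&\forall\, i\ne j\in V,\\ L_i(x)&\le U_i(x),&&\forall\, i\in I.\end{aligned}\tag{4}$$
Each condition either bounds a difference of two coordinates or does not depend on $x$.
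- Discard the branch if a condition of the second kind is false. Otherwise let $u'$ be the lag system on $W$ formed by the tightest bounds in (4). It is finite, because (4) includes all pairs $i\ne j$ in $W$.

The *cell* of a surviving branch is

$$\{t\in\mathbb R^V:\ t_W\in P(u'),\ \ L_i(t_W)\le t_i\le U_i(t_W),\ \forall\, i\in I\}.$$

*Lemma 2:* The set $P(u)$ is the union of the at most $8^m$ cells.

*Proof:* A point of a cell satisfies $t_i-t_j\le U_i(t_W)-L_j(t_W)\le u_{ij}$, so it lies in $P(u)$.

Conversely, let $t\in P(u)$ and $x=t_W$, where the branch in **step 1** is one satisfying (2) for $t$. Then

$$t_i\le U_i(x)\le t_j+u_{ij},\quad\forall\, i\ne j.\tag{5}$$

For $i\in W$ this is feasibility of $t$. For $i\in I$ it follows from feasibility and $U_i(x)=\min_{j\ne i}(t_j+u_{ij})$.

In **step 2** take a selection satisfying (3). By (5), $L_j(x)\le t_j\le U_j(x)$ for $j\in I$. The first line of (4) follows from (3) when $j\in I$, and from (5) when $j\in W$. Hence the branch survives and its cell contains $t$. ■

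Repeat the procedure on the residual systems until one node remains. A complete branch consists of sets $V=V_1\supset\cdots\supset V_{R+1}$ with $|V_{R+1}|=1$, and of systems $u^r$ on $V_r$, where $u^1=u$. Write $I_r=V_r\setminus V_{r+1}$. Since $|V_r|\le(2/3)^{r-1}n$,

$$\sum_{r=1}^R r|I_r|=\sum_{r=1}^R\big(|V_r|-1\big)\le3n.\tag{6}$$

There are at most $2^{9n}$ branches, by induction from $8^m\cdot2^{9(2m/3)}=2^{9m}$.

*Theorem 1:* Let $u$ be a finite lag system on $n$ nodes, and let $E\ge2$ be a fixed integer. In $2^{O(n)}$ operations one can construct a set $\mathcal R_E\subset P(u)$ of at most $(2^{14}E)^n$ points with the following property. For every $t\in P(u)$ there is $v\in\mathcal R_E$ such that

$$\sigma_{ij}(t)\ge(1-1/E)\,\sigma_{ij}(v),\quad\forall\, i\ne j.\tag{7}$$

*Proof:* Put $M_r=2^{r+1}E$. For each complete branch, generate points $v$ as follows. Give the last node the value zero. Then, for $r=R,\ldots,1$ and $i\in I_r$, set

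$$v_i=(1-\beta_i)L_i(v)+\beta_iU_i(v),\qquad \beta_i\in\{0,1/M_r,\ldots,1\}.$$

Here $L_i,U_i$ are the functions of round $r$, which depend only on coordinates in $V_{r+1}$. Let $\mathcal R_E$ consist of the points obtained from all branches and all choices of the $\beta_i$.

By Lemma 2 and backward induction, $v_{V_r}\in P(u^r)$ for every $r$. By (6), each branch contributes at most

$$\prod_r(2^{r+2}E)^{|I_r|}\le(2^5E)^n$$

points. This gives the bounds on size and effort.

Now let $t\in P(u)$. By Lemma 2, there is a complete branch such that $t_{V_r}$ lies in the cell of round $r$ for every $r$. For $i\in I_r$ write

$$t_i=(1-\alpha_i)L_i(t)+\alpha_iU_i(t),\qquad \alpha_i\in[0,1].$$

Obtain $\beta_i$ by rounding $\alpha_i$ to a multiple of $1/M_r$, downward if $\alpha_i\le1/2$ and upward otherwise. Of the two weights $\alpha_i$ and $1-\alpha_i$, only one that is at least $1/2$ can increase, and it increases by at most $1/M_r$. Hence

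$$\alpha_i\ge(1-2/M_r)\beta_i,\qquad 1-\alpha_i\ge(1-2/M_r)(1-\beta_i).\tag{8}$$

Let $v$ be the resulting point, and put $\kappa_r=\prod_{s=r}^R(1-2/M_s)$. The claim is that every slack of $u^r$ at $t$ is at least $\kappa_r$ times its value at $v$. This is vacuous for $r=R+1$. Assume it for $r+1$.

The slack $\phi$ of any condition (4) of round $r$ is a nonnegative constant, or a slack of $u^{r+1}$ plus a nonnegative constant. Therefore

$$\phi(t)\ge\kappa_{r+1}\phi(v)\ge0.\tag{9}$$

Applying (9) to $\phi=U_i-L_i$ and using (8) gives, for $i\in I_r$,

$$U_i(t)-t_i\ge\kappa_r\big(U_i(v)-v_i\big),\qquad t_i-L_i(t)\ge\kappa_r\big(v_i-L_i(v)\big).$$

For $i\in V_{r+1}$ these inequalities also hold, since with the functions of round $r$ all sides vanish. Finally,

$$u^r_{ij}-t_i+t_j=\big(U_i(t)-t_i\big)+\big(u^r_{ij}-U_i(t)+L_j(t)\big)+\big(t_j-L_j(t)\big).$$

Each of the three terms is at least $\kappa_r$ times its value at $v$, the middle one by (9). This proves the claim. Since $\kappa_1\ge1-\sum_r2/M_r\ge1-1/E$, inequality (7) follows. ■

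The reference schedules need not lie in $C^V$. For $E=2$, the theorem says that they meet every Macbeath region $P(u)\cap(2t-P(u))$, $t\in P(u)$, in the sense of [11].

The following form of the theorem is used below. For a reference $v$, put

$$d_{ij}=\sigma_{ij}(v)\ge0,\qquad y=t-v.$$

Then $\sigma_{ij}(t)=d_{ij}-(y_i-y_j)$. Consequently,

$$t\in P(u)\iff y\in P(d),\qquad\text{(7)}\iff y\in P(d/E).\tag{10}$$

## III. Serial Dynamic Programming with Arbitrary Interaction Graph

Make the system in (1) finite and fix $v\in\mathcal R_4$. By (10), it is enough to optimize over a family of schedules that includes all those with $y\in P(d/4)$ and only ones with $y\in P(d)$.

If $d_{ij}>0$, let $h_{ij}$ be the integer power of two with $d_{ij}/4<h_{ij}\le d_{ij}/2$. Define the rounded deadline

$$\rho_{ij}(\tau)=h_{ij}\big(\lfloor\tau/h_{ij}\rfloor+2\big).$$

If $d_{ij}=0$, put $h_{ij}=0$ and $\rho_{ij}(\tau)=\tau$. In both cases

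$$\tau+d_{ij}/4\ \le\ \rho_{ij}(\tau)\ \le\ \tau+2h_{ij}\ \le\ \tau+d_{ij}.\tag{11}$$

The procedure sweeps through shifted time. As in the sequencing DP of Held and Karp [12], a state records the set $S$ of appliances already started. It also records a deadline $D_i$ for each $i\notin S$. Each state carries a table $J$, where $J(\beta)$ is the least cost of reaching it with resource consumption exactly $\beta\in B$.

**step 0 (initialization):**

- Give each *event* $(j,c)\in V\times C$ the time $c-v_j$. Merge the $n$ sorted lists of events by time, breaking ties arbitrarily.
- Create one state with $S=\emptyset$ and all $D_i=\infty$. Set $J(0)=0$ and $J(\beta)=\infty$ for $\beta>0$.

**step 1 (deleting expired states):** If no event remains, go to **step 3**. Otherwise let $(j,c)$ be the next event and $\tau$ its time. Delete each state with $D_i<\tau$ for some $i\notin S$.

**step 2 (processing the event):** Replace each remaining state by its successors:

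- *Skip:* keep the state and its table.
- *Take,* allowed if $j\notin S$: add $j$ to $S$, and replace each remaining $D_i$ by $\min\{D_i,\rho_{ij}(\tau)\}$. The new table is $\beta\mapsto f_j(c)+J(\beta-g_j(c))$, with $J=\infty$ at negative arguments.

Merge identical states by entrywise minimization of their tables, and go to **step 1**.

**step 3 (backtracking):** Take the least entry of the state with $S=V$, if that state exists and the entry is finite. Recover a schedule from stored minimizing choices.

A schedule $t\in C^V$ is *accepted* if the sequence of choices that takes exactly the events $(i,t_i)$ is never deleted in **step 1**.

*Lemma 3:* The sweep has the following properties.

(a) Every accepted schedule lies in $P(u)$.

(b) Every $t\in C^V$ with $t-v\in P(d/4)$ is accepted.

(c) At most $4^n$ states remain after each deletion in **step 1**.

*Proof:* Write $y_j=t_j-v_j$ for the time of the event taken for $j$. Along any sequence of choices,

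$$D_i=\min_{j\in S}\rho_{ij}(y_j).\tag{12}$$

(a) If $i$ is taken before $j$, then $y_i-y_j\le0\le d_{ij}$. If $i$ is taken after $j$, the state survived deletion at time $y_i$. Thus $y_i\le D_i\le y_j+d_{ij}$ by (11) and (12). Hence $y\in P(d)$, and (10) applies.

(b) At an event of time $\tau$, every $i\notin S$ has $y_i\ge\tau$. For every $j\in S$, (11) gives

$$\rho_{ij}(y_j)\ge y_j+d_{ij}/4\ge y_i\ge\tau.$$

So no deadline has expired.

(c) Only one state has $S=\emptyset$. Fix $S\ne\emptyset$ and $i\notin S$, and let $h=\min_{j\in S}h_{ij}$. Since $y_j\le\tau$ for $j\in S$, a surviving state has

$$\tau\le D_i\le\tau+2h.$$

If $h=0$, this determines $D_i$. Otherwise every $h_{ij}$ with $j\in S$ is an integer multiple of $h$, and by (12) so is $D_i$. This leaves at most three values. The number of states is therefore at most $\sum_{S\subset V}3^{n-|S|}=4^n$. ■

*Theorem 2:* For every interaction graph, problem (1) can be solved, or shown to be infeasible, in $2^{O(n)}|B||C|$ operations.

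*Proof:* Run the sweep for every $v\in\mathcal R_4$ and return the best result. Future transitions depend only on the current state. By induction over the events, each sweep therefore minimizes the cost over its accepted schedules that meet the budget.

By Lemma 3(a), every returned schedule is feasible. By Theorem 1, (10) and Lemma 3(b), every feasible schedule is accepted in some sweep.

There are at most $2^{16n}$ sweeps, each with $n|C|$ events. An event has at most $2\cdot4^n$ transitions. Each transition needs $O(|B|)$ table operations, and $n^{O(1)}$ operations for updating its state and identifying duplicates by sorting. ■

*Remark 1:* The sweeps cost at most $2^{18n}n^{O(1)}|B||C|$ operations in total. The constants have not been optimized, and no practical speedup is claimed.

The exponential factor can be confined to the *blocks* of the interaction graph, that is, its maximal 2-connected subgraphs and its bridges. For $s=2$, the next statement recovers the tree bound of [1] for problem (1).

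*Corollary 1:* If every block has at most $s$ nodes, where $s\ge2$, then (1) can be solved in $2^{O(s)}n|B|^2|C|^2$ operations.

*Proof:* Connect the components by bridges with vacuous lags. Let $J_i(c,\beta)$ be the least cost of node $i$ and the nodes absorbed into it, given $t_i=c$ and consumption $\beta$. Initially it equals $f_i(c)$ at $\beta=g_i(c)$ and $\infty$ elsewhere.

Take a block $K$ that meets the other remaining blocks only in a node $a$. If $K$ is the last block, choose any $a\in K$. For each $c\in C$, run the algorithm of Theorem 2 on $K$ with two changes. Events $(a,c')$ with $c'\ne c$ cannot be taken. Taking $(i,c')$ replaces the table by its $(\min,+)$ convolution with $J_i(c',\cdot)$, in $O(|B|^2)$ operations.

The entrywise minimum of the final tables is the new $J_a(c,\cdot)$. Delete $K\setminus\{a\}$ and repeat. Every edge belongs to exactly one of the at most $n-1$ blocks, so the least entry at the last node is the optimum. ■

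The next statement shows that Theorem 2 and the enumeration in [1] cannot both be improved in the order of their exponents. Its proof is in Appendix A.

*Theorem 3:* Assume ETH. There is $\delta>0$ such that, for every fixed integer $k\ge1/\delta$ and every $\gamma$, no deterministic algorithm solves all integer instances of (1) having a feedback vertex set of size at most $k$ in time

$$O\big(2^{\delta n}\,|C|^{\delta k}\,(n|B|\ell)^\gamma\big).$$

Here $\ell$ is the largest bit length of an input number. This holds even when all finite lags are zero.

Taking $k$ large rules out time $2^{o(n)}(|B||C|\ell)^{O(1)}$.

## IV. Covers with Line and Tree Interaction Graphs

A *piece* is a lag system $u'$ on $V$ together with sets $C_i\subset C$. Its schedules are the points of $P(u')\cap\prod_iC_i$. A family of pieces *covers* $(u,C)$ if the union of their schedules equals $P(u)\cap C^V$. The graphs of the pieces need not be subgraphs of the original graph.

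A cover reduces (1) to one instance per piece, for all costs and budgets. The enumeration in [1] is a cover by at most $|C|^k$ pieces whose graphs are forests.

Let $N_k(n)$ be the least number such that every $(u,C)$ on $n$ nodes has a cover by at most that many pieces, each with a feedback vertex set of size at most $k$. The case $k=0$ is that of forests. Since $C$ is unrestricted, it is not evident that $N_k(n)$ is finite.

*Theorem 4:* For every finite lag system $u$ on $n\ge2$ nodes, $P(u)$ is a union of at most $2^{17n}n!$ sets $P(u')$, where the interaction graph of each $u'$ is a line.

*Proof:* Fix $v\in\mathcal R_2$ and an ordering $\pi(1),\ldots,\pi(n)$ of $V$. Describe $y=t-v$, up to a common shift, by the gaps $\lambda_s=y_{\pi(s+1)}-y_{\pi(s)}$. Define

$$K=\Big\{\lambda\in\mathbb R_{\ge0}^{n-1}:\ \sum_{s=i}^{j-1}\lambda_s\le d_{\pi(j)\pi(i)},\ \forall\, i<j\Big\}.$$

Since $d\ge0$, (10) shows that $\lambda\in K$ implies $t\in P(u)$. Conversely, by Theorem 1, every $t\in P(u)$ has $2\lambda\in K$ for some pair $(v,\pi)$. There are at most $2^{15n}n!$ such pairs.

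An axis-parallel box in the gaps is a lag system on the line $\pi(1),\ldots,\pi(n)$. It thus suffices to cover $K/2$ by at most $4^n$ boxes contained in $K$.

The set $K$ is compact, convex, and closed downward within the nonnegative orthant. Coordinates that vanish throughout $K$ are fixed to zero. Let $A$ be the set of the other coordinates. If $A$ is empty, one box suffices. Otherwise use the standard normalization for such sets (see [13]), and choose $z\in K$ maximizing $\prod_{s\in A}z_s$.

By convexity, $z_s>0$ for $s\in A$. Differentiating the logarithm of the product from $z$ toward any $\mu\in K$ gives

$$\sum_{s\in A}\mu_s/z_s\le|A|.\tag{13}$$

Given $\lambda\in K/2$, put $m_s=\lfloor2\lambda_s/z_s\rfloor$. The box

$$\prod_{s\in A}\big[\,m_sz_s/2,\ (m_s+1)z_s/2\,\big]$$

contains $\lambda$. Its upper corner is coordinatewise at most $(2\lambda+z)/2\in K$, so the box lies in $K$. By (13), $\sum_sm_s\le|A|$. Hence at most $\binom{2|A|}{|A|}\le4^n$ boxes occur. ■

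The factorial cannot be removed by allowing trees, or even small feedback vertex sets. The following bound is proved in Appendix B.

*Theorem 5:* Let $m,q\ge1$ and $k\ge0$ be integers with $q\ge2k$ and $n\ge q(m+1)+1$. Then $N_k(n)\ge(m!)^{q-2k}$.

*Corollary 2:* For $n\ge3$,

$$(n-2)!\ \le\ N_0(n)\ \le\ 2^{17n}n!.$$

Moreover, $N_k(n)=n^{(1+o(1))n}$ whenever $k\le n^{o(1)}$.

*Proof:* For the upper bounds, make the lags finite and apply Theorem 4 with all $C_i=C$. For the first lower bound, apply Theorem 5 with $k=0$, $q=1$ and $m=n-2$.

For the second, take $q=(k+1)\lceil\log_2n\rceil$ and $m=\lfloor(n-1)/q\rfloor-1$. Then $m=n^{1-o(1)}$ and $(q-2k)m=(1-o(1))n$. It follows that $(q-2k)\log m!=(1-o(1))\,n\log n$. ■

*Remark 2:* In the worst case, the sweeps of Theorem 2 are asymptotically fewer than the pieces of any forest cover. A single sweep handles many orderings together, by merging those that reach the same set $S$ with the same rounded deadlines.

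## V. Conclusions

For scheduling with time lags and one budget, the interaction graph need not affect the exponent of the number of start times. A serial DP is linear in both $|B|$ and $|C|$, at the price of a factor $2^{O(n)}$ that cannot be made subexponential under ETH. The number of tree instances needed in a reduction is also bounded independently of the time grid, and it equals $n!$ up to single-exponential factors. The best base of the exponential is not determined here, nor is the number of pieces needed when pieces of bounded treewidth are allowed.

## Appendix A

This appendix proves Theorem 3. By the sparsification lemma [14], ETH gives $\delta_0>0$ such that 3-SAT with $M$ clauses cannot be solved in time $O(2^{\delta_0M})$. Put $\delta=\delta_0/10$ and fix $k\ge1/\delta$.

*Construction.* Take a formula with $M$ clauses and at most $3M$ variables, and put $q=3\lceil M/k\rceil$. Partition the variables into sets $X_1,\ldots,X_k$ of size at most $q$. Partition the clauses into $k$ groups of size at most $q/3$, and let $X_{k+1},\ldots,X_{2k}$ be the sets of variables occurring in these groups.

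Let $Q=2^q$ and $C=\{\pm1,\ldots,\pm Q\}$. A time $c$ encodes an assignment of $X_a$ through the lowest $|X_a|$ binary digits of $|c|-1$.

Create an appliance, called a *hub*, for each $a=1,\ldots,2k$. Hubs $a\le k$ are *left* hubs and the others are *right* hubs. For each right hub $a'$ and each $x\in X_{a'}$, let $a$ be the left hub with $x\in X_a$. Create two appliances, called *links*, labeled $(x,0)$ and $(x,1)$. Each such link $z$ is subject to

$$t_a\le t_z\le t_{a'}.$$

There are at most $6M$ links. Deleting the $k$ left hubs leaves disjoint stars. Let $\nu_a$ be the number of link pairs incident with hub $a$.

A link is *assigned* to its left hub if its start time is negative, and to its right hub otherwise. Put $G=6M+1$. A link assigned to hub $a$ consumes $G^{a-1}$, and hubs consume nothing. The budget is

$$b=\sum_{a=1}^{2k}\nu_aG^{a-1}<G^{2k}.$$

Define penalties $\eta_i(c)\in\{0,1\}$, which vanish exactly in the following cases:

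- For a left hub, when $c<0$.
- For a right hub, when $c>0$ and the encoded assignment satisfies its group of clauses.
- For a link labeled $(x,\xi)$ between $a$ and $a'$, when $c<0$ and $c$ encodes $x=\xi$ on $X_a$, or when $c>0$ and $c$ encodes $x\ne\xi$ on $X_{a'}$.

Put $\psi_a(c)=\nu_a|c|$ for hubs and $\psi_z(c)=-|c|$ for links. With $\Lambda=6MQ+1$, the costs are $f_i=\psi_i+\Lambda(\eta_i-g_i)$. Thus

$$\sum_if_i(t_i)+\Lambda b=\sum_i\psi_i(t_i)+\Lambda\Big(\sum_i\eta_i(t_i)+b-\sum_ig_i(t_i)\Big).\tag{14}$$

*Correctness.* The claim is that the formula is satisfiable if and only if (14) is at most zero for some feasible schedule.

Given a satisfying assignment, start each hub at a time of the appropriate sign that encodes it. In each pair, start the link whose label agrees with the assignment together with the left hub, and the other link together with the right hub. All penalties vanish, and exactly $\nu_a$ links start with hub $a$ and are assigned to it. The schedule is feasible and (14) equals zero.

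Conversely, suppose (14) is at most zero for a feasible schedule. The bracket is a nonnegative integer and $\sum_i\psi_i(t_i)>-\Lambda$, so the bracket is zero. Hence all penalties vanish and the budget is met with equality. Fewer than $G$ links exist, so uniqueness of base-$G$ expansions shows that exactly $\nu_a$ links are assigned to hub $a$. Writing $a(z)$ for the hub of link $z$,

$$0\ge\sum_i\psi_i(t_i)=\sum_z\big(|t_{a(z)}|-|t_z|\big).$$

The lags make every term nonnegative. Thus every link starts together with its assigned hub. If a left hub encoded $x=\xi$ and a right hub encoded $x=1-\xi$, the link between them labeled $(x,1-\xi)$ would be penalized at either end. The hubs therefore agree, and their common assignment satisfies all clauses.

*Effort.* The instance has $n\le6M+2k$, $|C|\le2^{3M/k+4}$, $|B|\le G^{2k}$ and $\ell=O(M)$. It is constructed in time $2^{3M/k}M^{O(1)}\le2^{3\delta M}M^{O(1)}$. An algorithm as in Theorem 3 would decide the formula in time $2^{9\delta M}M^{O(1)}$, contradicting the choice of $\delta_0$. ■

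## Appendix B

This appendix proves Theorem 5. Arrange the appliances in the layers

$$\{a_0\},\,X_1,\,\{a_1\},\,\ldots,\,X_q,\,\{a_q\},\qquad |X_s|=m,$$

followed by singleton layers for any remaining appliances. Require $t_i\le t_j$ whenever $i$ is in an earlier layer than $j$. Put $N=(m!)^{q-2k}$ and $F=Nn^2$. Suppose that fewer than $N$ pieces, each with a feedback vertex set of size at most $k$, cover this system for $C=\{0,\ldots,T\}$.

*Test schedules.* Color each $c\in C$ by its memberships in the sets $C_i$ of all pieces. This uses at most $2^{nN}$ colors. Van der Waerden's theorem [15] states that, for any number of colors and any length, every coloring of a sufficiently long integer interval contains a monochromatic arithmetic progression of that length. Choose $T$, depending only on $n$ and $N$, so that there is a monochromatic progression

$$c_0+j\Delta,\qquad 0\le j\le(n+1)^{F+1},\quad\Delta\ge1.$$

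The $F+1$ intervals $[\theta,n\theta]$ with $\theta=\Delta(n+1)^s$, $0\le s\le F$, are disjoint. The pieces have fewer than $F$ finite lags in total. So one can fix $\theta$ whose interval contains the absolute value of no lag of any piece.

For each bijection $\pi:V\to\{1,\ldots,n\}$, define the *test schedule* $t_i=c_0+\theta\pi(i)$. All its times lie in the progression. Exactly $(m!)^q$ test schedules respect the layers.

*Test schedules in one piece.* Consider a piece containing some test schedule. Since the progression is monochromatic, every test schedule meets its restrictions $t_i\in C_i$.

Every test schedule has $\theta\le|t_i-t_j|<n\theta$ for $i\ne j$. Hence a lag above $n\theta$ always holds, and the piece has no lag below $-n\theta$. Any other lag on $t_i-t_j$ has absolute value below $\theta$, and it holds exactly when $\pi(i)<\pi(j)$.

The test schedules in the piece are thus exactly the topological orders of an acyclic digraph $\Gamma$, whose arcs are edges of the interaction graph of the piece. All these orders respect the layers, so no arc leads to an earlier layer. Moreover, if $i$ is in an earlier layer than $j$, then $\Gamma$ has a directed path from $i$ to $j$. Otherwise the arc $(j,i)$ could be added without creating a cycle, and some topological order would put $j$ before $i$.

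It follows that every node of $X_s$ lies on a directed path from $a_{s-1}$ to $a_s$ inside

$$Y_s=\{a_{s-1}\}\cup X_s\cup\{a_s\}.$$

A feedback vertex set of size at most $k$ meets at most $2k$ of the sets $Y_s$. Each other $Y_s$ induces a forest, which has at most one path from $a_{s-1}$ to $a_s$. That path must contain all of $X_s$, and it fixes the order of $X_s$.

The piece therefore contains at most $(m!)^{2k}$ test schedules. Covering all $(m!)^q$ of those that respect the layers takes at least $N$ pieces, a contradiction. ■
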